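# On the Completeness of Resolution for PLFC in Almost All Trapezoidal Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract**

PLFC is first order Possibilistic logic with fuzzy constants and variable weights. Alsinet, Godo and Sandri gave it a semantics and a resolution calculus, and left completeness open. We treat this problem for the function-free language, over finite or compact convex domains, with continuous membership functions. (i) We give a sound finitary calculus whose refutations reach, in the supremum, the inconsistency degree of any countable base once the fuzzy sets are widened by an arbitrarily small amount. (ii) For all but countably many widths, and also for Lebesgue almost all trapezoids, the calculus yields the exact inconsistency degree of every finite base with rational data. (iii) For one fixed family of nine trapezoids, the exceptional widths in $[0,1/8]$ are precisely the right-c.e. reals, and at each of them entailment is $\Pi^2_1$-complete.

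## 1 INTRODUCTION

Possibilistic logic [Dubois et al., 1994] attaches certainty degrees to classical formulas and has a complete resolution method. Its extension PLFC [Dubois et al., 1998] admits fuzzy constants as arguments of predicates, and weights that depend on the variables of a clause. In [Alsinet et al., 1999] PLFC received a semantics relative to a *context*, which fixes the domains and the membership functions. The main result there is the soundness of refutation by resolution, fusion and merging. A complete system is posed as an open problem.

Later work concentrated on Horn rules. A complete propositional calculus, based on Gödel logic and on a different necessity measure, appears in [Alsinet and Godo, 2000], and the two formalisms are compared in [Alsinet et al., 2002]. We know of no published completeness theorem for arbitrary PLFC clauses.

Here we strengthen soundness to *soundness and completeness in almost every trapezoidal context*, for all finite bases with rational data at once. The semantics is the original one, and derivations are finite and use no Skolem functions. Bases may be recursive and non-Horn, and a fuzzy set may serve both as an argument and as a weight. We also show that no effective calculus can cover all the remaining contexts. Completeness is meant in the graded sense of [Pavelka, 1979]: the semantic degree is the supremum of the derivable ones.

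Several ideas come from elsewhere. Models are built by adding witnesses, as in [Henkin, 1949], and resolution on existential literals without Skolemization occurs in [de Nivelle and Meng, 2006]. Small perturbations have been used against undecidability over the reals in [Fränzle, 1999] and [Gao et al., 2012]. In [Alsinet and Godo, 2004], constants of PLFC are enlarged for another purpose, similarity-based reasoning. A precedent for $\Pi^2_1$-completeness in a logic of uncertainty is [Abadi and Halpern, 1994].

Section 2 recalls PLFC and Section 3 introduces the calculus. Section 4 contains the completeness theorems, and Section 5 examines their exceptions. All proofs are in the Appendix.

## 2 PLFC AND ITS SEMANTICS

The language is function-free. It has countably many sorts and fuzzy constants, and countably infinitely many predicates of each type. A *context* $m$ gives pairwise disjoint domains to the sorts, and a normalized membership function to each fuzzy constant $A$. That function is also written $A$. Every element of a domain is an object constant naming itself, and every sort has a fuzzy constant $\mathbf 1$ with constant membership 1. The trapezoid with support $(a,d)$ and core $[b,c]$, where $a<b\le c<d$, is denoted $[a;b;c;d]$.

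The arguments of a literal are variables, object constants, fuzzy constants, or cuts $[A]_\beta=\{u\mid A(u)\ge\beta\}$. We write $L(\bar A)$ to display all the occurrences $A_1,\dots,A_k$ of fuzzy constants and cuts, and $L(\bar u)$ for the result of replacing them by $u_1,\dots,u_k$. A literal is *precise* if $k=0$, and *crisp* if all the $A_i$ are cuts. The literal of opposite sign is $L^c$.

An interpretation $w$ assigns an ordinary relation to each predicate. Under an evaluation $e$ of the variables, precise literals are true or false as usual, and

$$w_e(L(\bar A))=\sup\{\min_i A_i(u_i)\mid L(\bar u)\text{ is true under }w,e\},$$

with $\sup\emptyset=0$ and $\min\emptyset=1$. A disjunction $\varphi$ is a finite set of literals, and $w_e(\varphi)$ is the maximum of their values. The empty disjunction $\bot$ has value 0. A *clause* is a pair $(\varphi,f)$, where the weight $f$ is an expression with values in $[0,1]$.

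**Definition 1 (Base)** *A* base *is a countable set of clauses without cuts, whose weights are built by $\min$ and $\max$ from numbers in $[0,1]$ and terms $B(s)$. Here $B$ is a fuzzy constant and $s$ is a variable or an object constant.*

A possibility distribution $\pi$ on interpretations satisfies $(\varphi,f)$ when $\inf_w\max(1-\pi(w),w_e(\varphi))\ge f(e)$ for every $e$. To give meaning to $(\bot,\alpha)$, subnormal distributions are admitted. This does not alter the consequences of a base that has a normalized model, because models are closed under pointwise maximum.

Satisfaction constrains each number $t=1-\pi(w)$ separately, and $t=1$ is always allowed. Possibilistic entailment can therefore be restated as follows.

**Definition 2 (Entailment)** *A* state *is a pair $(w,t)$ with $t\in[0,1]$. It satisfies $(\varphi,f)$ if*

$$f(e)\le\max(t,w_e(\varphi))\quad\text{for all }e.$$

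*We write $K\models_m(\varphi,f)$ if every state satisfying $K$ satisfies $(\varphi,f)$. The* inconsistency degree *of $K$ is*

$$\mathrm{Inc}_m(K)=\inf\{t\mid\text{some }(w,t)\text{ satisfies }K\}.$$

Thus $K\models_m(\bot,\alpha)$ iff $\alpha\le\mathrm{Inc}_m(K)$. Satisfaction is preserved when $t$ increases.

## 3 RESOLUTION AND REFUTATION

Proposition 1 of [Alsinet et al., 1999] replaces a fuzzy constant by its cut at the level of the weight. This step needs the supremum in the truth definition to be attained, which continuity does not ensure.

**Example 1** Let $A=[0;1;2;3]$ and let $w$ interpret $p$ as the open interval $(0,1)$. Then $w(p(A))=1$ but $w(p([A]_1))=0$. The state $(w,0)$ satisfies both $(p(A),1)$ and $(\neg p(x),[A]_1(x))$, although rule $GR_1$ of that paper resolves them to $(\bot,1)$. □

For this reason our cuts are taken strictly below the weight. Let $\varphi_\beta$ result from $\varphi$ by replacing each fuzzy constant $A$ by $[A]_\beta$. Let $f|_\beta$ equal $f$ where $f>\beta$, and 0 elsewhere. Given a base $K$, let $\mathcal C$ be the countable set consisting of its object constants and all elements of finite domains.

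**Definition 3 (Calculus)** *Derivations from $K$ start from the clauses*

- [Cut] $(\varphi_\beta,f|_\beta)$, *for $(\varphi,f)\in K$ and rational $\beta\in(0,1)$;*
- [Ax] $(p(\bar x)\vee\neg p(\bar x),1)$;

*and apply the following rules finitely often.*

*Substitution, where $\theta$ maps variables to variables or members of $\mathcal C$, and fusion, where $x$ does not occur in $\varphi$:*

$$\frac{(\varphi,f)}{(\varphi\theta,f\theta)}\,[Sub]\qquad\qquad\frac{(\varphi,f)}{(\varphi,\sup_xf)}\,[FR]$$

*Merging, and abstraction, where $c$ belongs to a finite domain and $\chi_c$ is the indicator of $\{c\}$:*

$$\frac{(\varphi,f),\ (\psi,g)}{(\varphi\vee\psi,\max(f,g))}\,[GM]\qquad\qquad\frac{(\varphi\{x/c\},f)}{(\varphi,\min(f,\chi_c(x)))}\,[Ab]$$

*Resolution, where $\bar y$ are distinct variables occurring neither in $\psi$ nor in $L(\bar S)$:*

$$\frac{(\varphi\vee L(\bar S),f),\quad(\psi\vee L^c(\bar y),g)}{(\varphi\vee\psi,\ \min(f,\inf_{\bar y\in\bar S}g))}\,[GR]$$

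In GR the tuple of cuts $\bar S$ is identified with their product, so the infimum is the necessity $N(g\mid\bar S)$. For the empty tuple, GR is ordinary possibilistic resolution. The rules FR, GM and GR are adapted from those of the same names in [Alsinet et al., 1999]. Since disjunctions are sets, Sub includes factoring.

A *refutation* is a derivation of $(\bot,f)$ where $f$ has no free variables. The derivation itself does not depend on the membership functions, but its *value*, the number denoted by $f$, does. Let $\mathrm{Ref}_m(K)$ be the supremum of the values in $m$ of the refutations of $K$.

**Theorem 1 (Soundness)** *In every context $m$, each clause derivable from $K$ is entailed by $K$. In particular $\mathrm{Ref}_m(K)\le\mathrm{Inc}_m(K)$.*

Other queries reduce to inconsistency. A *query* is a clause without cuts of the form

$$Q=(\varphi,\min(\alpha,B_1(x_1),\dots,B_n(x_n))),$$

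where the $x_i$ are distinct and include the variables of $\varphi$. Any $B_i$ may be $\mathbf 1$. Take a new predicate $q$. Let $\neg_\gamma Q$ consist of $(q(B_1,\dots,B_n),\gamma)$ and, for every literal $L(\bar A)$ of $\varphi$, the clause

$$(\neg q(\bar x)\vee L^c(\bar y),\ \min_iA_i(y_i)),$$

with new variables $\bar y$.

**Proposition 1 (Refutation)** *In every context, $K\models_mQ$ iff $\mathrm{Inc}_m(K\cup\neg_\gamma Q)\ge\gamma$ for every rational $\gamma\in(0,\alpha)$.*

For queries with fuzzy variable weights, Theorem 3 of [Alsinet et al., 1999] offered only sufficient conditions.

## 4 COMPLETENESS

### 4.1 WIDENING A CONTEXT

**Definition 4 (Widening)** *A context $m$ is* continuous *if each sort is finite or numeric. A* numeric *sort has as domain a compact convex subset of some $\mathbb R^d$ with more than one point, and its fuzzy constants have continuous membership functions. For $\delta>0$, the context $m^\delta$ replaces each fuzzy set $A$ of numeric sort by*

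$$A^\delta(u)=\sup\{A(v)\mid v\text{ in the domain},\ |v-u|<\delta\}.$$

*Domains and finite sorts are unchanged, and $m^0=m$.*

For instance, $[a;b;c;d]$ becomes $[a-\delta;b-\delta;c+\delta;d+\delta]$. Widening strengthens a clause through its weight but weakens it through its arguments, so its effect on a base is not obviously monotone. The next theorem implies that it is.

**Theorem 2 (Completeness up to widening)** *For every continuous context $m$, every base $K$ and every $\delta>0$,*

$$\mathrm{Ref}_m(K)\le\mathrm{Inc}_m(K)\le\mathrm{Ref}_{m^\delta}(K).$$

The obstacle to completeness is that infinitely many instances of clauses may together force two incompatible witnesses onto one point. A single position for a witness in $m^\delta$, however, provides an open set of positions in $m$. This leaves room to keep all witnesses apart.

### 4.2 EXACT COMPLETENESS

We now compare derivability and entailment in the *same* context.

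**Definition 5 (Complete context)** *A base is* rational *if it is finite and its numbers, including the coordinates of its numeric object constants, are rational. A continuous context $m$ is* complete *if $\mathrm{Ref}_m(K)=\mathrm{Inc}_m(K)$ for every rational base $K$.*

A continuous context is *trapezoidal* if it has finitely many sorts and fuzzy constants, its numeric domains are intervals, and its numeric fuzzy sets are restrictions of trapezoids. It is *rational* if, in addition, all endpoints, all corners and all membership degrees on finite sorts are rational. A real $\delta$ is *right-c.e.* if the set of rationals greater than $\delta$ is computably enumerable (c.e.).

**Theorem 3 (Completeness)**

*(i) Let $m$ be continuous, $K$ a base and $t\in[0,1]$. For all $\delta\ge0$ with at most one exception, $\mathrm{Inc}_{m^\delta}(K)>t$ iff $K$ has a refutation of value greater than $t$ in $m^\delta$.*

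*(ii) If $m$ is continuous, then $m^\delta$ is complete for all but countably many $\delta\ge0$.*

*(iii) In a trapezoidal context, let the corners of the $k\ge1$ numeric fuzzy constants other than $\mathbf 1$ vary over the open set $\Lambda\subseteq\mathbb R^{4k}$ where each trapezoid has $a<b<c<d$, with $b,c$ interior to its domain. The resulting context $m_\lambda$ is complete for all $\lambda\in\Lambda$ outside a set that is both Lebesgue null and meagre.*

*(iv) If $m$ is a rational trapezoidal context and $\delta>0$ is not right-c.e., then $m^\delta$ is complete.*

Together with Proposition 1, this settles queries as well.

**Corollary 1** *Let $m$ be complete and let $Q$ be a query as above, with $K\cup\{Q\}$ rational. Then $K\models_mQ$ iff, for all rationals $0\le t<\gamma<\alpha$, the base $K\cup\neg_\gamma Q$ has a refutation of value greater than $t$ in $m$.*

Discontinuous sets can be accommodated if each keeps to one role. A numeric fuzzy constant used only in weights may have an arbitrary membership function. One used only as an argument may be a crisp closed convex set with more than one point, provided it is left unwidened. Theorem 2 and Theorem 3(i) remain true for such bases (see A.4).

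## 5 THE EXCEPTIONAL CONTEXTS

Theorem 3 does not assert that a given context with rational corners is complete. That assertion is false, and part (iv) is best possible.

Define two functions on $\mathbb R$:

$$a(\xi)=\min(1,\max(0,(\xi+5)/10)),\qquad c(\xi)=\min(1,\max(0,\xi-1)).$$

The context $m_*$ has a single domain $U=[-6,6]$. Besides $\mathbf 1$ it has nine fuzzy constants, where $s,i\in\{+1,-1\}$:

$$A_s(x)=a(sx),\quad B_{s,i}(x)=a(2sx-i),\quad C_s(x)=c(sx),\quad E=[-\tfrac34;-\tfrac12;\tfrac12;\tfrac34].$$

It is a rational trapezoidal context.

A $\Sigma^2_1$ sentence has the form $\exists\mathcal X\,\Theta$, where $\mathcal X$ ranges over families of subsets of $\mathbb N$, and $\Theta$ quantifies over numbers and sets of numbers. The dual class is $\Pi^2_1$.

**Theorem 4 (Exceptional widths)** *Let $0\le\delta\le1/8$. Then $m_*^\delta$ is complete iff $\delta$ is not right-c.e.*

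*If $\delta$ is right-c.e., there is a computable map from $\Sigma^2_1$ sentences $\Phi$ to rational bases $K_\Phi$ such that, in $m_*^\delta$:*

*(i) if $\Phi$ is true, some state $(w,0)$ satisfies $K_\Phi$;*

*(ii) if $\Phi$ is false, $\mathrm{Inc}(K_\Phi)\ge2/5$.*

*For these $\delta$, the set of rational bases entailing $(\bot,2/5)$ is $\Pi^2_1$-complete.*

Because of the gap between 0 and $2/5$, no effective calculus is sound and complete at these widths, even in the graded sense.

The continuum hypothesis is a $\Sigma^2_1$ sentence: it says that some linear order of the subsets of $\mathbb N$ gives each of them countably many predecessors. Taking $\delta=0$, we obtain a finite base over nine rational trapezoids that has a normalized model iff the continuum hypothesis holds.

## 6 FUTURE WORK

Three questions remain open here. The first is whether Theorem 3 extends to some class of interpreted functions. The second concerns families that are not closed under widening, such as triangular fuzzy numbers. Theorem 2 applies to them, but Theorem 3(iii) says nothing about them. The third is to find ordering restrictions on the calculus that preserve Theorem 2 and make proof search practical.

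## APPENDIX: PROOFS

### A.1 SOUNDNESS AND QUERIES

**Proof of Theorem 1.** Let $(w,t)$ satisfy $K$. Derivable clauses contain only crisp literals. So we must show, by induction on derivations, that the disjunction is true at every $e$ where the weight exceeds $t$. This is immediate for Ax, Sub, FR and GM. In Ab, a positive weight forces $e(x)=c$, and the premise applies.

For Cut, $f|_\beta(e)>t$ gives $f(e)>\max(t,\beta)$, whence $w_e(\varphi)\ge f(e)>\beta$. Some literal of $\varphi$ therefore has a witness with all memberships above $\beta$, and $\varphi_\beta$ is true.

For GR, suppose that the new weight exceeds $t$ at $e$ and that $\varphi$ is false there. The first premise gives $\bar u\in\bar S$ with $L(\bar u)$ true. Change $e$ to $e'$ by sending $\bar y$ to $\bar u$. Then $g(e')>t$ and $L^c(\bar y)$ is false at $e'$. Hence $\psi$ is true at $e'$, and so at $e$. □

**Proof of Proposition 1.** By the truth definition, the clauses of $\neg_\gamma Q$ that contain $\neg q$ hold in $(w,t)$ iff $w(\varphi\{\bar x/\bar c\})\le t$ for every $\bar c$ satisfying $q$.

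Suppose $(w,t)$ satisfies $K\cup\neg_\gamma Q$ with $t<\gamma<\alpha$. Then $w(q(\bar B))\ge\gamma$, so some $\bar c$ satisfying $q$ has $\min_iB_i(c_i)>t$. The query fails at $\bar c$.

Conversely, suppose $(w,t)$ satisfies $K$ and $Q$ fails at $\bar c$. Put $t'=\max(t,w(\varphi\{\bar x/\bar c\}))$ and choose a rational $\gamma$ with $t'<\gamma<\min(\alpha,B_1(c_1),\dots,B_n(c_n))$. Interpret $q$ as $\{\bar c\}$. Then $(w,t')$ satisfies $K\cup\neg_\gamma Q$, whose inconsistency degree is thus below $\gamma$. □

### A.2 ADDING A WITNESS

In this subsection we fix a base $K$, a threshold $t$, and a continuous context in which weights and cuts are evaluated. Finite domains carry the discrete topology. We may assume an arbitrarily large supply of variables, because each derivation uses finitely many and they can be renamed.

**Lemma 1** *Every derivable weight is lower semicontinuous.*

*Proof.* The weights of $K$ and the indicators $\chi_c$ are continuous. For $s\ge0$, the set $\{f|_\beta>s\}=\{f>\max(s,\beta)\}$ is open. Lower semicontinuity is preserved by substitution, finite minima and arbitrary suprema.

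For GR, note that $\bar S$ is compact. If $\inf_{\bar u\in\bar S}g(e,\bar u)>s'>s$, then the open set $\{g>s'\}$ contains $\{e\}\times\bar S$. It therefore contains $O\times\bar S$ for some neighbourhood $O$ of $e$, and on $O$ the infimum is at least $s'$. □

A *position* is a pair $(\Delta,e)$, where $\Delta$ is a set of crisp literals and $e$ is a partial evaluation defined on all their variables. The literals of $\Delta$ are those we intend to make false. The position is *refuted* if some derivable $(\varphi,f)$ has $\varphi\subseteq\Delta$, has all free variables of $f$ occurring in $\varphi$, and has $f(e)>t$. Otherwise it is *consistent*.

Three facts follow directly.

- By FR, it is enough for refutation that the free variables of $f$ lie in $\operatorname{dom}e$.
- Extending $e$ preserves consistency.
- The union of a chain of consistent positions is consistent, since clauses are finite.

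Let $L(\bar S)$ be a crisp literal with its variables in $\operatorname{dom}e$, and let $\bar u\in\bar S$. A *$\bar u$-extension* of $(\Delta,e)$ is a position $(\Delta\cup\{L^c(\bar s)\},e')$ of the following form. On finite sorts, $s_i=u_i$. On numeric sorts, the $s_i$ are distinct variables outside $\operatorname{dom}e$, and $e'$ extends $e$ by $e'(s_i)=u_i$.

**Lemma 2 (Witness)** *Let $(\Delta,e)$ be consistent. Either $(\Delta\cup\{L(\bar S)\},e)$ is consistent, or there is $\bar u\in\bar S$ such that all $\bar u$-extensions are consistent.*

*Proof.* Suppose both alternatives fail. Each refuting clause must contain the added literal. Hence there is a derivable $(\varphi\vee L(\bar S),f)$ with $\varphi\subseteq\Delta$ and $f(e)>t$.

Fix distinct variables $\bar y$ outside $\operatorname{dom}e$. For each $\bar u\in\bar S$, some $\bar u$-extension is refuted by a clause $(\psi_{\bar u}\vee L^c(\bar s),h)$ with $\psi_{\bar u}\subseteq\Delta$. The numeric $s_i$ occur nowhere else in this disjunction, and we rename them to $y_i$ by Sub. Each displayed occurrence of an $s_i$ of finite sort is then replaced by $y_i$ using Ab. We obtain a derivable clause

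$$(\psi_{\bar u}\vee L^c(\bar y),\,g_{\bar u})\qquad\text{with}\qquad g_{\bar u}(e,\bar u)>t.$$

By Lemma 1, the sets $\{\bar v\mid g_{\bar u}(e,\bar v)>t\}$ form an open cover of the compact set $\bar S$. Merge by GM the clauses of a finite subcover. This gives $(\psi\vee L^c(\bar y),g)$ with $\psi\subseteq\Delta$ and $g(e,\cdot)>t$ throughout $\bar S$.

Being lower semicontinuous, $g(e,\cdot)$ attains its infimum on $\bar S$, so that infimum exceeds $t$. Now GR derives $\varphi\vee\psi\subseteq\Delta$ with a weight greater than $t$ at $e$. This contradicts consistency. □

For a precise literal, $\bar S$ is the one-point empty product. The lemma then says that $L$ or $L^c$ can be added.

### A.3 PROOF OF THEOREM 2

We first record some properties of widening. By convexity, if $|v-u|<\delta+\eta$ with $\delta,\eta>0$, then the segment from $u$ to $v$ contains a point $v'$ with $|v'-u|<\delta$ and $|v-v'|<\eta$. It follows that $(A^\eta)^\delta=A^{\delta+\eta}$, and that any modulus of uniform continuity of $A$ is one for $A^\delta$. So $m^\delta$ is continuous. Moreover:

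**(W1)** If $|v-u|<\delta$, then $A(v)\le A^\delta(u)$.

**(W2)** If $A^\delta(u)>\gamma$, there are continuum many $v$ with $|v-u|<\delta$ and $A(v)>\gamma$.

In (W2) these points form a nonempty relatively open subset of a convex set with more than one point.

The first inequality of the theorem is Theorem 1. For the second, put $t=\mathrm{Ref}_{m^\delta}(K)$. We may assume $t<1$. We shall build $w$ such that $(w,t)$ satisfies $K$ in $m$. Positions are taken with respect to $m^\delta$ and $t$, so the empty position is consistent.

**The construction.** For every point $v\notin\mathcal C$ choose a separate variable $x_v$. Put $\hat v=x_v$ for these points, and $\hat v=v$ for $v\in\mathcal C$. For a ground literal $L$, let $\hat L$ result from replacing every point $v$ by $\hat v$.

A *task* is a pair $(L,\eta)$, where $L=L([A_1]_\beta,\dots,[A_k]_\beta)$ is ground, $k\ge0$, and $\beta\in(0,1)$ and $\eta>0$ are rational. There are at most $\mathfrak c=2^{\aleph_0}$ tasks. Enumerate them in order type at most $\mathfrak c$.

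We build an increasing chain of consistent positions, taking unions at limits. The invariant is

$$|e(x_v)-v|<\delta\quad\text{whenever }e(x_v)\text{ is defined.}\tag{1}$$

Each step evaluates finitely many new variables. So before any given task, fewer than $\mathfrak c$ variables have values.

To perform $(L,\eta)$, first set $e(x_v)=v$ for each variable of $\hat L$ that has no value yet. If $\hat L$ can be added consistently, add it.

Otherwise Lemma 2 supplies $\bar u$, with each $u_i$ in the $\beta$-cut of $A_i$ in $m^\delta$. On finite sorts put $v_i=u_i$. On numeric sorts, use (W2) to choose distinct points $v_i\notin\mathcal C$ such that $x_{v_i}$ has no value yet and

$$|v_i-u_i|<\delta,\qquad A_i(v_i)>\beta-\eta.$$

For these points set $e(x_{v_i})=u_i$, and add $\widehat{L^c(\bar v)}$ to $\Delta$. The result is a $\bar u$-extension. It is therefore consistent, and (1) is preserved.

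Let $(\Delta,e)$ be the union of the chain. Put $e(x_v)=v$ wherever it is still undefined.

**The interpretation.** For each precise ground $L$, at least one of $\hat L$ and $\widehat{L^c}$ lies in $\Delta$, by the tasks for $L$. They do not both lie there, by Ax, Sub and $t<1$. So we can define $w$ by declaring $L$ false iff $\hat L\in\Delta$.

For a ground literal $L=L([A_1]_\beta,\dots,[A_k]_\beta)$ we have

$$\hat L\notin\Delta\quad\Longrightarrow\quad w(L(\bar A))\ge\beta\ \text{ in }m.\tag{2}$$

Indeed, in that case each task $(L,\eta)$ produced a tuple $\bar v$ with $L(\bar v)$ true and $\min_iA_i(v_i)>\beta-\eta$.

**Verification.** Let $(\varphi,f)\in K$, and let $e_0$ be an evaluation with $f(e_0)>t$ in $m$. Take a rational $\beta$ with $0<\beta<f(e_0)$, and let $\theta$ send $x$ to $\widehat{e_0(x)}$. The clause $(\varphi_\beta\theta,(f|_\beta)\theta)$ is derivable by Cut and Sub.

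By (1), (W1) and the monotonicity of $\min$ and $\max$, the value of $f\theta$ at $e$ in $m^\delta$ is at least the value of $f$ at $e_0$ in $m$. So the derived weight exceeds $t$ at $e$. By consistency, some literal of $\varphi_\beta\theta$ lies outside $\Delta$.

The constants of $\varphi$ belong to $\mathcal C$. Hence that literal is $\hat L$ for some literal $L$ of the ground instance of $\varphi_\beta$ under $e_0$. By (2), $w_{e_0}(\varphi)\ge\beta$. Letting $\beta$ tend to $f(e_0)$ gives $w_{e_0}(\varphi)\ge f(e_0)$. Thus $(w,t)$ satisfies $K$ in $m$. □

### A.4 PROOF OF THEOREM 3

Fix $K$ and write $\mathrm{Ref}_\delta$ and $\mathrm{Inc}_\delta$ for its degrees in $m^\delta$. Theorem 2, applied to $m^\delta$, gives

$$\mathrm{Ref}_\delta\le\mathrm{Inc}_\delta\le\mathrm{Ref}_{\delta'}\qquad(0\le\delta<\delta').\tag{3}$$

**(i)** The equivalence fails exactly when $t\in[\mathrm{Ref}_\delta,\mathrm{Inc}_\delta)$. By (3) these intervals are pairwise disjoint.

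**(ii)** If $m^\delta$ is not complete, then $\delta$ is the exception in (i) for some rational $K$ and rational $t$. There are countably many such pairs.

**(iii)** Let $\nu\in\mathbb R^{4k}$ consist of $k$ copies of $(-1,-1,1,1)$. Then $m_{\lambda+\delta\nu}=(m_\lambda)^\delta$ whenever $\delta\ge0$ and both parameters lie in $\Lambda$. Fix rational $K$ and $t$, and put

$$R=\{\lambda\in\Lambda\mid\mathrm{Ref}_{m_\lambda}(K)>t\}.$$

The value of a fixed refutation is a function of $\lambda$ definable in the real ordered field. It is therefore semialgebraic, by Tarski's quantifier elimination. Up to renaming there are countably many refutations, so $R$ is Borel. Hence so is

$$\Xi=\{\lambda\in\Lambda\setminus R\mid\lambda+\nu/n\in R\text{ for all large }n\}.$$

By (3), $\Xi$ contains every $\lambda$ with $\mathrm{Ref}_{m_\lambda}(K)\le t<\mathrm{Inc}_{m_\lambda}(K)$. Also by (3), if $\lambda\in\Xi$, then every $\lambda+\delta\nu\in\Lambda$ with $\delta>0$ lies in $R$. So $\Xi$ meets each line parallel to $\nu$ at most once.

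A Borel set with this property is null by Fubini's theorem and meagre by the Kuratowski–Ulam theorem. It remains to take the union over the countably many pairs $(K,t)$.

**(iv)** Suppose $\mathrm{Ref}_\delta\le t<\mathrm{Inc}_\delta$ with $K$ and $t$ rational. By (3), a rational $q\ge0$ exceeds $\delta$ iff some refutation of $K$ has value greater than $t$ in $m^q$. Refutations can be enumerated, and each comparison is a sentence of the decidable theory of the real ordered field. So $\delta$ is right-c.e. □

**Sets used in one role.** Consider the extension stated at the end of Section 4. Restrict the tasks of A.3 to constants used as arguments. Then A.2 and A.3 need only lower semicontinuity in $m^\delta$ and (W1) for constants in weights, and only compact cuts and (W2) for constants in arguments. The widening of an arbitrary function has the first two properties, because the balls are open. An unwidened closed convex set with more than one point has the last two. Widenings still compose additively, so (3) and part (i) follow as before.

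### A.5 PROOF OF THEOREM 4

If $\delta$ is not right-c.e., Theorem 3(iv) applies. Assume that it is right-c.e., and work in $m_*^\delta$. In the formulas for $A_s$, $B_{s,i}$ and $C_s$, widening replaces $sx$ by $sx+\delta$. The widened $E$ equals 1 on $[-\frac12,\frac12]$. It vanishes outside $[-1+\delta,1-\delta]$, because $\frac34+\delta\le1-\delta$.

We use the finitely axiomatized theory $PA^-$ of nonnegative parts of discretely ordered rings. Each of its models has $\mathbb N$ as an initial segment and satisfies every true $\Sigma_1$ sentence [Kaye, 1991, Ch. 2]. Fix a $\Sigma_1$ formula $W(k,l)$ defining in $\mathbb N$ the c.e. relation $2^{-k}l-1>\delta$.

**A first order sentence.** Let $\Phi=\exists\mathcal X\,\Theta$. We form a relational sentence $\sigma$ with equality. Its predicates include unary $Nat$, $Z$, $X$ and binary $D_+$, $D_-$. Write $b_s(z,n)\in\{0,1\}$ for the truth value of $D_s(z,n)$. The sentence says the following.

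1. $Nat$, with predicates $Zero$, $Succ$, $<$ and the graphs of sum and product, is a model of $PA^-$.
2. A further predicate is the graph of a function $F:Z\times Nat\to Nat$ satisfying, for all $z\in Z$ and $n\in Nat$,
$$F(z,0)=0,\quad F(z,n+1)=2F(z,n)+b_+(z,n)+b_-(z,n),\quad\neg W(n,F(z,n)).$$
3. For each $n\in Nat$ there are distinct $z,z'\in Z$ with $b_+(z,j)=b_+(z',j)$ for all $j<n$.
4. Say that $z\in Z$ *codes* the set $\{n\in Nat\mid D_+(z,3n+3)\}$. Then $X$ does not distinguish codes of the same set, and $\Theta$ holds when sets are read as codes and $\mathcal X$ as $X$.

Given sequences of bits $b_s(z,k)$, $k\in\mathbb N$, define

$$d^s_k(z)=2b_s(z,k)-1,\qquad r^s_k(z)=\sum_{j\ge0}d^s_{k+j}(z)\,2^{-j-1}\in[-1,1].$$

Then $r^s_{k+1}=2r^s_k-d^s_k$, and every number in $[-1,1]$ is the value $r_0$ of some sequence. We need two observations.

**(a)** The numbers $2^{-k}F(z,k)-1$ are nondecreasing in $k\in\mathbb N$ and converge to $(r_0^+(z)+r_0^-(z))/2$. Hence condition 2 implies $r_0^+(z)+r_0^-(z)\le2\delta$. If $Nat$ is standard, this inequality conversely implies the requirement on $W$.

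**(b)** If $Z\supseteq[-\frac12,\frac12]$ and $r_0^+(z)=z+\delta$ on $Z$, then every $Y\subseteq\mathbb N$ is coded on the standard numbers. To see this, take the sequence that starts with $1,0,0$ and continues with the blocks $\chi_Y(n),1,0$ for $n=0,1,\dots$, where $\chi_Y$ is the indicator of $Y$. Its value $r$ lies in $[0,\frac14]$. The sequence is not eventually constant, so no other sequence has this value. Thus $z=r-\delta\in Z$ codes $Y$.

**The base.** Replace equality in $\sigma$ by a predicate $\approx$. Add the axioms making $\approx$ a congruence for the predicates of $\sigma$, and put the result in negation normal form.

For each subformula $\chi$ introduce a predicate $R_\chi$ on the variables in scope. Take clauses of weight 1 that assert $R_\chi$ for the whole sentence and make each $R_\chi$ imply its defining condition. For literals, conjunctions and disjunctions these are the usual clauses. For $\chi=\forall y\,\chi'$ and $\chi=\exists y\,\chi'$ they are, respectively,

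$$\neg R_\chi(\bar x)\vee R_{\chi'}(\bar x,y),\qquad\neg R_\chi(\bar x)\vee R_{\chi'}(\bar x,\mathbf 1).$$

For $t<1$, a structure on $U$ satisfies the sentence iff it has an expansion $w$ such that $(w,t)$ satisfies these clauses.

The base $K_\Phi$ consists of them and of the following clauses, for $s,i\in\{+1,-1\}$. The predicates $P_s$ are new. We write $H_{s,+1}$ for $\neg D_s(z,n)$ and $H_{s,-1}$ for $D_s(z,n)$.

- (G1) $(\neg P_s(z,n,x)\vee\neg Succ(n,n')\vee H_{s,i}\vee P_s(z,n',A_s),\ B_{s,i}(x))$
- (G2) $(\neg P_s(z,n,x),\ C_s(x))$
- (G3) $(\neg Z(z)\vee\neg Zero(n)\vee P_s(z,n,z),\ 1)$
- (G4) $(Z(z),\ E(z))$

**Proof of (i).** Suppose $\Phi$ is true. Interpret $\approx$ as equality, and the arithmetic predicates as a copy of $\mathbb N$ inside $U$. Let $Z=[-1+\delta,1-\delta]$. For $z\in Z$ choose bits with $r_0^s(z)=sz+\delta$.

Condition 2 holds by (a), and condition 3 by the pigeonhole principle. By (b), a witness $\mathcal X$ for $\Phi$ gives an interpretation of $X$ satisfying condition 4. Define

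$$P_s(z,n,x)\iff z\in Z,\ n\in Nat\text{ and }sx+\delta\le r_n^s(z).$$

Clauses G2–G4 hold with $t=0$. If the first three literals of G1 are false, then $n'=n+1$ and $i=d^s_n(z)$. The last literal then has value

$$a(r^s_{n+1}(z))=a(2r_n^s(z)-i)\ge a(2(sx+\delta)-i),$$

and the right-hand side is the weight. So G1 holds too.

**Proof of (ii).** Suppose $(w,t)$ satisfies $K_\Phi$ with $t<2/5$. We show that $\Phi$ is true. The reduct of $w$ to the predicates of $\sigma$, taken modulo $\approx$, is a model of $\sigma$. Choose representatives $n_k\in U$ of its standard numbers. We claim that

$$sz+\delta\le r_0^s(z)\qquad(z\in Z,\ s=\pm1).\tag{4}$$

Fix $z$ and $s$, omit them from $r_k$ and $d_k$, and suppose $\varepsilon=sz+\delta-r_0>0$. We construct points $x_k$ such that

$$P_s(z,n_k,x_k)\quad\text{and}\quad\xi_k:=sx_k+\delta\ge r_k+(3/2)^k\varepsilon.$$

By G3 we can take $x_0=z$. Given $x_k$, clause G2 gives $c(\xi_k)\le t$, so $\xi_k<2$. Put $\zeta=2\xi_k-d_k$. Then

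$$-1<r_{k+1}+2(3/2)^k\varepsilon\le\zeta<5,$$

so $a(\zeta)>2/5>t$. Clause G1, with $i=d_k$, yields $w(P_s(z,n_{k+1},A_s))\ge a(\zeta)$.

The function $a$ is nondecreasing, and strictly increasing near $\zeta$. So some $x_{k+1}$ satisfies $P_s(z,n_{k+1},x_{k+1})$ and

$$\xi_{k+1}>\zeta-\tfrac12(3/2)^k\varepsilon\ge r_{k+1}+(3/2)^{k+1}\varepsilon.$$

This completes the construction. Since $r_k\ge-1$, it contradicts $\xi_k<2$ for large $k$, and (4) follows.

The two inequalities (4) add up to $2\delta\le r_0^+(z)+r_0^-(z)$. By (a), both are equalities, so $r_0^+(z)=z+\delta$. In particular, a point of $Z$ is determined by its bits $b_+(z,k)$ at standard $k$.

If $Nat$ had a nonstandard element, condition 3 would give two distinct points with the same standard bits. So $Nat$ is standard. By G4 and (b), every subset of $\mathbb N$ is coded. Condition 4 now says that $\Phi$ is true.

**Conclusion.** By (i) and (ii), entailment of $(\bot,2/5)$ is $\Pi^2_1$-hard. It belongs to $\Pi^2_1$ because it says that, for all relations on $U$ interpreting the predicates and all $t<2/5$, some clause of the base fails. After the first quantifier, this needs only quantifiers over numbers and coded tuples of reals, since $\delta$ is arithmetically definable.

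Finally, the value of a refutation in $m_*^\delta$ is a semialgebraic function of $\delta$, with a definition over $\mathbb Q$ computable from the refutation. So the set of $\Phi$ with $\mathrm{Ref}_{m_*^\delta}(K_\Phi)>0$ is arithmetical. If $m_*^\delta$ were complete, this would be the set of false $\Sigma^2_1$ sentences. That set is not arithmetical, by Tarski's theorem on the undefinability of truth. □
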